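# How Many Responses Does a Multivariate Plug-in Bandwidth Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal bandwidth for $d$-variate local linear regression depends on the integrated squared Laplacian of the regression function. We study the estimation of this functional when $n$ covariate vectors are available but only $N$ responses, chosen by the statistician, may be read. We assume four bounded derivatives of the regression function, two of an unknown design density bounded below on a cube, errors with four moments, and a smooth interior weight. For $N\le\min(n,n^{15/d})$, which covers every budget when $d\le15$, the minimax error is of order
$$\sqrt{\log N/N}+(Nn)^{-4/(d+16)},$$
up to a factor $\log\log N$ in the first term. The lower bound covers all sequential procedures, while the estimator chooses its responses in one batch. Consequently, the bandwidth accuracy that Yang and Tschernig (1998) obtain from $n$ responses is attainable from $n^{4/(d+6)}$ responses, up to logarithmic factors, and this exponent is optimal in every dimension. For smoothness $s>2$, $s\ne4$, we find the exact rate under a similar budget restriction.

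*Abbreviated Title.* Plug-in Bandwidth from Few Responses

*Keywords:* ACTIVE SAMPLING, BANDWIDTH SELECTION, CURSE OF DIMENSIONALITY, FUNCTIONAL ESTIMATION, LAPLACIAN, MINIMAX LOWER BOUND

## 1. INTRODUCTION

A plug-in bandwidth is a single number, but it is usually computed from an estimate of an entire derivative surface (see, for example, Ruppert, Sheather and Wand, 1995). In several dimensions this pilot step is costly and inaccurate. Yang and Tschernig (1998) reduced its cost by omitting the cross terms of a local quadratic fit. They also observed that integrating the squared Laplacian softens the curse of dimensionality. We ask how far these two gains can be taken, measuring cost by the number of responses read. This is the relevant cost when responses are expensive, and it is a lower bound on computing time.

When all the data are used, the rates for integrated squared derivatives are classical. See Bickel and Ritov (1988) and Birgé and Massart (1995) for densities, Donoho and Nussbaum (1990) and Fan (1991) for white noise, and Huang and Fan (1999) for univariate regression. For second derivatives of an $s$-smooth function, the exponent is $\min\{1/2,\,4(s-2)/(4s+d)\}$. Choosing the design does not improve the rate for estimating a Hölder function itself (Castro, Willett and Nowak, 2005), nor for minimizing its derivatives (Paquier, Tsybakov, Portier and Kalan, 2026). On the other hand, Blum and Hu (2018) and Backurs, Blum and Gupta (2020) estimate the prediction error of local smoothers from few selected responses. We know of no earlier minimax rates for integrated squared derivatives with selected responses.

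Consider i.i.d. observations $(X_i,Y_i)$, $i=1,\dots,n$, from
$$Y=f(X)+g(X)\epsilon, \tag{1.1}$$
where $X$ has an unknown density $p$ on $S=[0,1]^d$, and $\epsilon$ is independent of $X$ with mean zero and variance one. For a product kernel with univariate factor $K$ of variance $\sigma_K^2$, the asymptotically optimal local linear bandwidth is
$$h_{opt}=\left\{\frac{d\|K\|_2^{2d}B(g)}{n\sigma_K^4C(f)}\right\}^{1/(d+4)},\qquad B(g)=\int g^2w,\qquad C(f)=\int(\Delta f)^2wp. \tag{1.2}$$
The known weight $w\ge0$ is infinitely differentiable, has compact support in the interior of $S$, and equals one on some open set. Yang and Tschernig allow a compactly supported weight as an option; we use one throughout. With four derivatives of $f$ and two of $p$, their relative rate for $h_{opt}$ is $n^{-2/(d+6)}$.

A *procedure with budget $N$* sees $X_1,\dots,X_n$ and then reads at most $N$ responses. Each choice may depend on the covariates, on the responses already read, and on external randomization. If $f$ has Hölder smoothness $s>2$, $s\neq4$, and $p$ has smoothness $s-2$, we show that the minimax root mean squared error for $C(f)$ is of order
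$$\delta_s=N^{-1/2}+N^{-(s-2)/s}+(Nn)^{-2(s-2)/(4s+d)}. \tag{1.3}$$
This holds under the conditions in the Appendix, which restrict the budget when $d$ is large. The dimension enters only the last term, where covariates can be traded for responses.

The smoothness $s=4$ assumed by Yang and Tschernig is critical. There a further term $\sqrt{\log N/N}$ is unavoidable, and we attain it up to a factor $\log\log N$. At $N=n$ the exponents are the classical ones, so the contribution concerns $N<n$.

Section 2 gives the results for the bandwidth. Section 3 constructs the estimator of $C(f)$, and Section 4 gives the lower bounds. The assumptions and proofs are in the Appendix. Throughout, $N$ is sufficiently large, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $s$, $w$ and the constants in the assumptions.

## 2. A PLUG-IN BANDWIDTH FROM FEW RESPONSES

In this section $s=4$. Assumptions (A1) to (A3) then say that $f$ has four bounded derivatives, that $p$ has two and is bounded below, and that $g$ and $E\epsilon^4$ are bounded. We also assume $B(g),C(f)\ge c_0$, for a sufficiently small fixed $c_0>0$.

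Estimators $\hat B$ and $\hat C$ are defined in Section 3. Give each half of the budget, truncate them to a fixed interval $[c_0,c_0']$ containing all possible values of $B(g)$ and $C(f)$, and substitute them in (1.2). Call the result $\hat h_{opt}$. By the *relative risk* of a selector $\hat h$ we mean the supremum over the model of $\{E(\hat h/h_{opt}-1)^2\}^{1/2}$.

**Theorem 2.1** *Assume (A1) to (A3) with $s=4$, $B(g),C(f)\ge c_0$, and $N\le\min(n,n^{15/d})$.*

*(1) Every selector with budget $N$ has relative risk at least a constant times*
$$\sqrt{\log N/N}+(Nn)^{-4/(d+16)},$$
*even if it is known that $p=g=1$ and that the errors are normal.*

*(2) If $g^2$ also lies in a fixed ball of $C^4$, the relative risk of $\hat h_{opt}$ is at most a constant times*
$$\sqrt{\log N/N}\,\log\log N+(Nn)^{-4/(d+16)}.$$

*(3) If $g$ is only bounded, a second choice of $\hat B$ gives the bound in (2) with $n^{-2/(d+4)}$ added.*

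The two terms are equal at about $N=n^{8/(d+8)}$. For smaller budgets the exponent is $1/2$, whatever the dimension.

**Corollary 2.1** *Assume (A1) to (A3) with $s=4$ and $B(g),C(f)\ge c_0$. In every dimension, relative risk $O(n^{-2/(d+6)})$ is attainable with*
$$N\asymp n^{4/(d+6)}\log n\,(\log\log n)^2.$$
*It is not attainable if $N=o(n^{4/(d+6)}\log n)$.*

The selection of the responses matters. Suppose $d\le15$ and one simply reads the first $N$ responses. When $p$ is known, the remaining covariates are only a source of randomization. Part (1) with $n=N$ then gives the lower bound $N^{-8/(d+16)}$, however many covariates are available.

## 3. MULTILEVEL ESTIMATION

We write $C(f)$ as a sum over scales and estimate each summand at random locations. This is the multilevel Monte Carlo idea of Heinrich (1998) and Giles (2008). To use it, we arrange that each local summand contains two small factors. A related wavelet expansion of a cubic functional appears in Kerkyacharian and Picard (1996).

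Put $t=s-2$, $q=\lfloor t\rfloor+1$, $u=\Delta f$ and $\rho=wp$, and write $\phi_h=h^{-d}\phi(\cdot/h)$. Let $G$ be a product of $d$ copies of a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,3q-1$. Let $h_j=h_02^{-j}$, where $3h_0$ is less than the distance from the support of $w$ to the boundary of $S$. Set $S_0=\operatorname{supp}w+[-h_0,h_0]^d$ and
$$\Lambda_j=\int_{S_0}(G_{h_j}*u)^2(G_{h_j}*\rho).$$

By Lemma 5.1, $\Lambda_{j+1}-\Lambda_j$ is a sum of a fixed number of *terms of level $j$*. With $h=h_j$, each has the form
$$\int_{S_0}A_1A_2A_3,\qquad A_1=\phi_{1,h}*u,\quad A_2=\phi_{2,h}*u,\quad A_3=\phi_{3,h}*\rho. \tag{3.1}$$
Two designated factors, called *small*, are $O(h^t)$, and the third is $O(1)$. We count $\Lambda_0$ as one more term of level 0 and call its first two factors small. Define
$$h_*=\max\{N^{-1/(2s)},(Nn)^{-1/(4s+d)}\},\qquad R=\lceil\log_2\log N\rceil,$$
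so that $\delta_s\asymp N^{-1/2}+h_*^{2t}$. For $s\ne4$, let $J$ be the first index with $h_J\le h_*$. For $s=4$, let it be the first with $h_J\le\max\{h_*,(R2^R/N)^{1/8}\}$. We estimate all terms of levels $j<J$.

**Full-data factors.** Split the sample into three nearly equal blocks $I_1,I_2,I_3$. Partition $S$ into cubes of side $\ell\asymp(\log^2n/n)^{1/d}$. For $k=1,2$, let
$$\tilde f_k(y)=\sum_{i\in I_k}W_i(y)Y_i$$
be the least squares fit by a polynomial of degree $\lceil s\rceil-1$ in each cube. For a term (3.1) and $x\in S_0$, put
$$\tilde A_k(x)=h^{-2}\{(\Delta\phi_k)_h*\tilde f_k\}(x)=\sum_{i\in I_k}\omega_i(x)Y_i\quad(k=1,2),$$
$$\tilde A_3(x)=|I_3|^{-1}\sum_{i\in I_3}\phi_{3,h}(x-X_i)w(X_i).$$
All factors are set to zero outside $S_0$. The weights $\omega_i$ and the factor $\tilde A_3$ require no responses.

The sums $\tilde A_1$ and $\tilde A_2$ are never computed; they are sampled. A *draw* of $\sum\omega_iY_i$ picks $i$ uniformly among the $m$ indices with $\omega_i\ne0$ and returns $m\omega_iY_i$, or zero if $m=0$. It reads one response and is unbiased given the data. All draws and locations below are generated independently.

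**The basic rule.** Use this rule at all levels if $s\ne4$, and at the levels with $nh_j^{d+8}<1$ if $s=4$. Let
$$v_j=h_j^{2s-8}+(nh_j^{d+8})^{-1},\qquad b_j=\lceil\min(h_j^{-2s},nh_j^d)\rceil,\qquad N_j=N\sqrt{v_j}\Big/\sum_l\sqrt{v_l},$$
where the sum is over these levels. Let $\hat A_k(x)$ be the mean of $b_j$ draws of $\tilde A_k(x)$. Estimate the term by the average of $\hat A_1\hat A_2\tilde A_3$ over $\lceil N_j/b_j\rceil$ uniform locations in $S$.

**The rule at critical smoothness.** For $s=4$ and $nh_j^{d+8}\ge1$, the variance bound for the basic rule would lead to $\log N/\sqrt N$. We improve it by sorting locations according to
$$a(x)=h^{-2}\max\{|\tilde A_k(x)|:\ k\text{ small}\}.$$
Let $b=\lceil h^{-8}\rceil$ and let $c_1$ be a large integer. For $0\le r<R$, compute $\check a_r(x)$ like $a(x)$, replacing each of $\tilde A_1,\tilde A_2$ by the median of $c_1R$ means of $c_12^rb$ draws. Put
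$$\chi_r=1\{\check a_r>2^{-r/2}\},\qquad\chi_{-1}=0,\qquad\chi_R=1,$$
$$D_r(x)=\hat A_1\hat A_2\tilde A_3\,(\chi_r-\chi_{r-1}),\qquad0\le r\le R, \tag{3.2}$$
where $\hat A_k$ is now the mean of $2^rb$ further draws. Average $D_r$ over $\lceil N/(JR^22^rb)\rceil$ uniform locations, and sum over $r$.

Adding the estimates of all terms gives $\hat C$. This reads $O(N)$ responses, so we run the construction with a small constant multiple of the budget in place of $N$. All estimators are set to zero off the design event $\mathcal E$ defined in the Appendix.

**Theorem 3.1** *Under (A1) to (A4), $\hat C$ reads at most $N$ responses, all chosen before any is seen. Uniformly over the model,*
$$\left[E\{\hat C-C(f)\}^2\right]^{1/2}\lesssim\begin{cases}\delta_s,&s\ne4,\\ \delta_4+\sqrt{\log N/N}\,\log\log N,&s=4.\end{cases}$$

To estimate $B(g)$, let $\hat f_k(x)$ be a single draw of $\tilde f_k(x)$. For part (2) of Theorem 2.1, let $\hat v(x)$ be a draw of $\sum_{I_1}W_i(x)Y_i^2$, and let $\hat B$ be the average of
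$$w(x)\{\hat v(x)-\hat f_1(x)\hat f_2(x)\} \tag{3.3}$$
over $\lfloor N/6\rfloor$ uniform locations. For part (3), average
$$w(X_i)\{Y_i^2-\hat f_1(X_i)\hat f_2(X_i)\}/\hat p(X_i) \tag{3.4}$$
over the first $\lfloor N/6\rfloor$ indices of $I_3$. Here $\hat p$ is a second-order kernel density estimator from $I_1$ with bandwidth $n^{-1/(d+4)}$, truncated to the bounds on $p$ in (A2).

## 4. LOWER BOUNDS

**Theorem 4.1** *Assume (A4), $p=g=1$, and standard normal errors. Every procedure $\hat C$ with budget $N$ satisfies*
$$\sup_{f\text{ in (A1)}}\left[E\{\hat C-C(f)\}^2\right]^{1/2}\gtrsim\begin{cases}\delta_s,&s\ne4,\\ \delta_4+\sqrt{\log N/N},&s=4.\end{cases}$$

The second and third terms of $\delta_s$ come from bumps of a single width with random signs. For the logarithm we use about $\log N$ widths. Each occupies a hidden fraction of order $1/\log N$ of the cube, and the bumps are disjoint so that the fourth derivatives stay bounded.

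At one width, the problem resembles estimating the proportion of biased coins in a collection, for which Lee and Valiant (2021) proved a sequential lower bound using Hellinger distance. The additional difficulty here is that every response lies in a cell of every width. Lemma 5.3 shows that, in effect, it is informative at only boundedly many of them.

The two theorems also apply to designed experiments.

**Corollary 4.1** *Assume (A1) and (A3), and suppose $N$ independent responses may be observed at arbitrary, sequentially chosen points of $S$, with randomization allowed. In every dimension, the minimax root mean squared error for $\int(\Delta f)^2w$ is of order $N^{-(s-2)/s}$ for $2<s<4$, and of order $N^{-1/2}$ for $s>4$. For $s=4$ it lies between constant multiples of $\sqrt{\log N/N}$ and $\sqrt{\log N/N}\log\log N$. In particular, root-$N$ estimation is possible if and only if $s>4$.*

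## 5. CONCLUSION

With enough covariates to choose from, selecting the responses removes the dimension from the rate for the integrated squared Laplacian. For a finite pool, the cost of dimension depends on the product $Nn$. Under our assumptions, sequential selection improves on one batch by at most a constant for $s\ne4$, and by at most a factor of order $\log\log N$ for $s=4$.

We have not closed this $\log\log N$ gap. Nor have we treated budgets beyond (A4), which for $s=4$ arise only when $d\ge16$. The results concern rates: the constants depend on $d$, and finite-sample performance has not been studied.

## APPENDIX

The norm of $C^\alpha$ bounds all derivatives up to order $\lceil\alpha\rceil-1$, together with the Hölder constants, of exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. Fix $s>2$ and $L\ge3$.

**(A1)** $\|f\|_{C^s(S)}\le L$.

**(A2)** $\|p\|_{C^{s-2}(S)}\le L$, and $1/L\le p\le L$ on $S$.

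**(A3)** $|g|\le L$ and $E\epsilon^4\le L$.

**(A4)** $N\le\min(n,n^{\beta/d})$ for a fixed $\beta>0$, with $\beta<4s$ if $s\le4$ and $\beta<2s$ if $s>4$.

By (A4), for some $c>0$,
$$nh_*^d\ge n^{(4s-\beta)/(4s+d)},\qquad\ell/h_*\lesssim n^{-c},\qquad\ell^s\lesssim N^{-1/2}\ \text{ if }s>4. \tag{5.1}$$

**Lemma 5.1** *Under (A1) and (A2), $\Lambda_{j+1}-\Lambda_j$ is a finite sum of terms (3.1). The kernels are smooth, supported in $[-1,1]^d$, and do not depend on $j$, $f$ or $p$. In each term two factors are uniformly $O(h_j^t)$ and the third is $O(1)$. If $s=4$, each small factor $A^{(j)}$ satisfies*
$$\sum_{j\ge0}h_j^{-4}\int_{S_0}(A^{(j)})^2\lesssim1. \tag{5.2}$$

**Proof.** Multiply $u$ by a fixed smooth cutoff that equals one on $S_0+[-h_0,h_0]^d$ and is supported inside $S$. This changes none of the quantities involved. Now $u$ and $\rho$ are compactly supported and bounded in $C^t(\mathbb R^d)$.

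The difference between the univariate factors of $G_{1/2}$ and $G$ has vanishing moments of orders $0,\dots,3q-1$. It is therefore the $3q$-th derivative of a smooth function supported in $[-1,1]$. Replacing one factor at a time gives $G_{1/2}-G=\sum_{\lambda=1}^d\partial_\lambda^{3q}F_\lambda$, with $F_\lambda$ smooth and supported in $[-1,1]^d$. For $v=u$ or $\rho$, write $v^{(j)}=G_{h_j}*v$. With $h=h_j$,
$$v^{(j+1)}-v^{(j)}=\sum_\lambda(h\partial_\lambda)^{2q}\{(\partial_\lambda^qF_\lambda)_h*v\}.$$

Write $\Lambda_{j+1}-\Lambda_j$ as three integrals by changing one factor at a time. In each, integrate $(h\partial_\lambda)^{2q}$ by parts. By Leibniz's rule, one of the other two factors receives at least $q$ derivatives. So in every resulting term, two kernels are derivatives of order $q$ of compactly supported smooth functions. They annihilate polynomials of degree at most $\lfloor t\rfloor$, and Taylor's formula bounds the corresponding factors by $O(h^t)$. The third factor is bounded because $u$ and $\rho$ are.

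For $s=4$ we have $q=3$, so the Fourier transform of such a kernel satisfies $|\hat\phi(\xi)|\lesssim\min(|\xi|^3,1)$. Hence $\sum_jh_j^{-4}|\hat\phi(h_j\xi)|^2\lesssim|\xi|^4$. Plancherel's identity bounds the sum in (5.2) by a constant times $\|\Delta v\|_2^2\lesssim1$. Q.E.D.

**Proof of Theorem 3.1.**

*Step 1: the factors.* Let $\mathcal E$ be the event that, for blocks 1 and 2 and every cube of side $\ell$, the cube contains at most $c_2n\ell^d$ points and the Gram matrix of the rescaled monomials has least eigenvalue at least $n\ell^d/c_2$. For a large constant $c_2$, Bernstein's inequality applied entrywise gives $P(\mathcal E^c)=O(n^{-2})$. The contribution of $\mathcal E^c$ is thus negligible. From now on we condition on covariates of blocks 1 and 2 for which $\mathcal E$ holds.

Then $|W_i(y)|\lesssim(n\ell^d)^{-1}$, and $W_i(y)=0$ unless $X_i$ and $y$ share a cube. Polynomial reproduction gives $|E\tilde f_k-f|\lesssim\ell^s$. For $h=h_j$, $j<J$, it follows that
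$$|\omega_i(x)|\lesssim(nh^{d+2})^{-1}1\{\|X_i-x\|_\infty\le2h\},$$
with $O(nh^d)$ nonzero weights. A draw that picks $i$ is therefore $O(h^{-2}|Y_i|)$. Write $\|\cdot\|_4$ for the fourth-moment norm, and let $\hat A_k$ be a mean of $b$ draws. Fourth-moment bounds for independent sums give, for $k=1,2$ and uniformly in $x$,
$$|E\tilde A_k-A_k|\lesssim\ell^sh^{-2},\qquad\|\tilde A_k-E\tilde A_k\|_4\lesssim(nh^{d+4})^{-1/2},\qquad\|\hat A_k-\tilde A_k\|_4\lesssim(bh^4)^{-1/2}. \tag{5.3}$$
Also $E\tilde A_3=A_3$ and $\|\tilde A_3-A_3\|_4\lesssim(nh^d)^{-1/2}$. Factors from different blocks are independent.

*Step 2: the full-data statistic.* Let $\tilde C$ be the sum of $\int\tilde A_1\tilde A_2\tilde A_3$ over all terms with $j<J$. Since $\Lambda_j\to C(f)$, Lemma 5.1 gives $|\Lambda_J-C(f)|\lesssim h_J^{2t}$. Any two factors of a term include a small one, and $\ell^sh^{-2}\le h^t$. Thus (5.1) and (5.3) give
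$$|E\tilde C-C(f)|\lesssim h_J^{2t}+\sum_{j<J}\ell^sh_j^{s-4}\lesssim h_J^{2t}+\delta_s. \tag{5.4}$$

For fixed $\varphi\in L^2(S_0)$ and $k=1,2$, the Cauchy–Schwarz inequality gives
$$\operatorname{var}\int\varphi\tilde A_k\lesssim\sum_i\int|\omega_i|\int\varphi^2|\omega_i|\lesssim\frac{\int\varphi^2}{nh^4}.$$
Similarly, $\operatorname{var}\int\varphi\tilde A_3\lesssim n^{-1}\int\varphi^2$. Put $\eta^2=(nh^{d+4})^{-1}$ and note that $h^4\eta^2\le1$. The Efron–Stein inequality, applied to the three blocks, yields
$$\operatorname{var}\int\tilde A_1\tilde A_2\tilde A_3\lesssim\frac{h^{2t}+\eta^2}{nh^4}+\frac{h^{2t}+\eta^2+\eta^4}{n}\lesssim\frac{v_j}{n}.$$

The definition of $h_*$ implies $N^{-1/2}h_*^{s-4}\le h_*^{2t}$ and $(Nnh_*^{d+8})^{-1/2}\le h_*^{2t}$. When $s=4$, the levels of the basic rule have $v_j\le2(nh_j^{d+8})^{-1}$. Summing geometric series, we obtain for every $s$
$$N^{-1/2}\sum_{j\text{ basic}}\sqrt{v_j}\lesssim\delta_s. \tag{5.5}$$
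The other levels occur only for $s=4$ and have $v_j\le2$. Their standard deviations sum to $O(J/\sqrt n)$. Since $J\lesssim\log N$, this is $O(n^{-8/(d+16)})=O(\delta_4)$. As $N\le n$, we conclude that $(\operatorname{var}\tilde C)^{1/2}\lesssim\delta_s$.

*Step 3: the basic rule.* Let $E^*$ denote expectation given all the data. The expectations of the indicators in (3.2) telescope, so $E^*\hat C=\tilde C$. It remains to bound $E\operatorname{var}^*\hat C$, which is a sum over independently sampled terms.

At a basic level, put $\eta^2=(b_jh^4)^{-1}$. Then $h^{2t}\lesssim\eta^2$ and $(nh^d)^{-1}\lesssim1/b_j$. By (5.3), the second moment of $\hat A_1\hat A_2\tilde A_3$ is $O(\eta^4)$ if factors 1 and 2 are the small ones. Otherwise it is at most a constant times
$$\eta^2(1+\eta^2)(h^{2t}+1/b_j)\lesssim\eta^4.$$
The term therefore contributes $O(b_j\eta^4/N_j)=O(v_j/N_j)$. By (5.5), these contributions sum to $O(\delta_s^2)$. The number of responses read is $O\{\sum_j(N_j+b_j)\}=O(N+h_*^{-2s})=O(N)$.

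*Step 4: the critical rule.* Now $s=4$ and $nh^{d+8}\ge1$. By (5.3), $a(x)$ is at most $h^{-2}\max_{k\text{ small}}|A_k(x)|$ plus a variable whose fourth-moment norm is $O\{(\ell/h)^4+(nh^{d+8})^{-1/2}\}$. The first quantity is bounded. Summing over the levels concerned, (5.2) gives
$$\sum_j\int E(a^2+a^4)\lesssim1. \tag{5.6}$$

Fix $x$. Let $\mathcal G$ be the event that the three values $|\tilde A_k(x)|$ and
$$(nh^d)^{-1}\sum_{i\in I_1\cup I_2}Y_i^2\,1\{\|X_i-x\|_\infty\le2h\}$$
are all below a large constant. Chebyshev's inequality gives $P(\mathcal G^c)\lesssim(nh^{d+4})^{-1}\le n^{-4/(d+8)}$.

On $\mathcal G$, a draw has conditional variance $O(h^{-4})$. Hence the product in (3.2) satisfies
$$E^*(\hat A_1\hat A_2\tilde A_3)^2\lesssim h^8(a^2+2^{-r})^2.$$
For $c_1$ large, Chebyshev's inequality for each mean and Hoeffding's inequality for the median also give, on $\mathcal G$,
$$P^*\left(|\check a_r-a|>\tfrac122^{-r/2}\right)\le2^{-4R}.$$
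Outside these error events, $\chi_r\ne\chi_{r-1}$ implies:

- $a\ge1/2$, if $r=0$;
- $1/2\le2^{r/2}a\le3$, if $0<r<R$;
- $a\le3\cdot2^{-R/2}$, if $r=R$.

The middle condition holds for boundedly many $r$. The indicators are conditionally independent of the product, so on $\mathcal G$
$$\sum_r2^rE^*D_r^2\lesssim h^8(a^2+a^4+2^{-R}).$$

By (5.3) and independence of the blocks, $ED_r^4\lesssim h^{16}$. Therefore
$$\sum_r2^rE(D_r^21_{\mathcal G^c})\lesssim2^Rh^8n^{-2/(d+8)}\lesssim h^82^{-R}.$$
Using (5.6) and $J\lesssim\log N\le2^R$, the total contribution of these levels is at most a constant times
$$\frac{JR^2}{N}\sum_j\int E(a^2+a^4+2^{-R})\lesssim\frac{\log N(\log\log N)^2}{N}.$$

One evaluation of $D_r$ reads $O(R2^rb)$ responses. The total number is $O(N+R2^R\sum_{j<J}h_j^{-8})=O(N)$, by the choice of $J$. Finally, $h_J^4\le h_*^4+(R2^R/N)^{1/2}$, so the bias (5.4) is within the stated bound. No choice of index depends on a response. Q.E.D.

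**The prior for Theorem 4.1.** From here on $h_j=2^{-j}$ and $b_j=\lceil h_j^{-2s}\rceil$. Choose a dyadic cube $Q_0\subset\{w=1\}$ and a smooth $f_0$ vanishing on $Q_0$, with $C(f_0)>0$ and $\|f_0\|_{C^s}\le L/2$. Take $H$ consecutive levels $j$. The *cells* of level $j$ are the dyadic subcubes of $Q_0$ of side $h_j$.

Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$. For a cell of level $j$ with lower corner $x_Q$, put
$$\psi_Q(x)=\kappa h_j^s\,\psi\{(x-x_Q)/h_j\},$$
where $\kappa>0$ is a small constant. Independently give each cell a uniform sign $\sigma_Q$ and a Bernoulli mark $Z_Q$ with success probability
$$\pi_j=(1+\theta e_j)/(4H),\qquad|\theta|\le1,$$
where $0<e_j\le1/2$ will be chosen later. Call a cell *open* if no strictly larger cell containing it is marked. Define
$$f=f_0+\sum_{Q\text{ open}}Z_Q\sigma_Q\psi_Q.$$
The bumps that occur lie in disjoint cells, so (A1) holds for small $\kappa$, uniformly in $H$.

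We may assume that exactly $N$ distinct responses are read, at points $x_1,\dots,x_N$. Let $T_Q(\nu)$ count the points among $x_1,\dots,x_\nu$ that lie in $Q$, and put $T_Q=T_Q(N)$. We give the procedure extra information: when an open cell of level $j$ has received $b_j$ responses, its mark is disclosed. Since $b_j$ is strictly increasing, a cell is disclosed strictly before any of its subcells.

Let $\mathcal F_\nu$ be generated by the covariates, the randomization, and the responses and disclosures through step $\nu$. Let $\tau_Q$ be the first time that $T_Q(\nu)=b_j$, or $N$ if there is no such time. Marks of cells that are not open affect nothing. The Fisher information for $\theta$ is therefore
$$I(\theta)=E\Big\{E\Big(\sum_Q\xi_Q\,\Big|\,\mathcal F_N\Big)\Big\}^2,\qquad\xi_Q=\frac{e_j}{4H}\,1\{Q\text{ open}\}\,\frac{Z_Q-\pi_j}{\pi_j(1-\pi_j)}.$$

**Lemma 5.2** *Let $Q$ have level $l$, and let $\tau=\tau_{\bar Q}$ for a cell $\bar Q\supseteq Q$. Let $\mathcal H_Q$ be generated by the marks and signs of all cells not contained in $Q$. If $\kappa$ is small, then*
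$$E\{E(\xi_Q\mid\mathcal F_\tau,\mathcal H_Q)\}^2\lesssim H^{-1}e_l^2\,E\{T_Q(\tau)/b_l\}^2.$$

**Proof.** Condition on $\mathcal H_Q$. We may assume that $Q$ is open. Put $T=T_Q(\tau)\le b_l$ and $\varphi=(T/b_l)^2$. Let $P_z$ be the law of the record up to $\tau$ given $Z_Q=z$, and write $\mathsf d^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. By Bayes' formula, the conditional second moment to be bounded is
$$\frac{e_l^2}{16H^2}\int\frac{(dP_1-dP_0)^2}{\pi_l\,dP_1+(1-\pi_l)\,dP_0}\le\frac{e_l^2}{8H^2\pi_l}\mathsf d^2(P_0,P_1)\le\frac{e_l^2}{H}\mathsf d^2(P_0,P_1).$$
Since $P(Z_Q=0)\ge1/2$, it suffices to show that $\mathsf d^2(P_0,P_1)\lesssim E_0\varphi$.

No proper subcell of $Q$ is disclosed by time $\tau$. The mark $Z_Q$ is disclosed only if $T=b_l$, and then at the last step. Let $\bar P_z$ be the law of the record without this disclosure. Let $P_*$ be the corresponding law when $f$ is replaced by zero on $Q$.

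Under either value of $Z_Q$, the restriction of $f$ to $Q$ has a symmetric law and is bounded by $\kappa h_l^s$. Fix a possible restriction $\gamma$. The equal mixture of $\gamma$ and $-\gamma$ has likelihood ratio $e^{-V/2}\cosh U$ with respect to $P_*$, where
$$U=\sum\gamma(x_\nu)y_\nu,\qquad V=\sum\gamma(x_\nu)^2\le2\kappa^2T/b_l.$$
Here $y_\nu$ is the response at $x_\nu$, and the sums are over $\nu\le\tau$ with $x_\nu\in Q$.

Under $P_*$, $U$ is a stopped martingale with conditionally normal increments. Hence $E_*U^2=E_*V$, and Burkholder's inequality gives $E_*U^4\lesssim E_*V^2$. Since $\log\cosh x\ge x^2/2-x^4/12$, the Kullback–Leibler divergence is
$$E_*(V/2-\log\cosh U)\le E_*U^4/12\le c\kappa^4E_*\varphi,$$
with $c$ an absolute constant. This divergence is convex and dominates $\mathsf d^2$. Averaging over $\gamma$ gives
$$\mathsf d^2(P_*,\bar P_z)\le c\kappa^4E_*\varphi,\qquad z=0,1.$$

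For $0\le\zeta\le1$ and any two laws, $E_P\zeta\le2E_{P'}\zeta+2\mathsf d^2(P,P')$. Thus $E_*\varphi\le2E_0\varphi+2c\kappa^4E_*\varphi$, and so $E_*\varphi\le4E_0\varphi$ for small $\kappa$. It follows that $\mathsf d^2(\bar P_0,\bar P_1)\lesssim E_0\varphi$. Restoring the disclosure and using the same inequality,
$$\mathsf d^2(P_0,P_1)\le\mathsf d^2(\bar P_0,\bar P_1)+\bar P_0(T=b_l)+\bar P_1(T=b_l)\le3\mathsf d^2(\bar P_0,\bar P_1)+3E_0\varphi\lesssim E_0\varphi.$$
Q.E.D.

**Lemma 5.3** *For every procedure and every $\theta$, with $j$ and $l$ ranging over the chosen levels,*
$$I(\theta)\lesssim\frac1H\sum_le_l^2\sum_{Q\text{ of level }l}\ \sum_{j\le l}2^{l-j}E\left\{\frac{\min(T_Q,b_j)}{b_l}\right\}^2. \tag{5.7}$$

**Proof.** Put
$$M_\nu=E\Big(\sum_Q\xi_Q\,\Big|\,\mathcal F_\nu\Big),\qquad M_\nu^Q=E\Big(\sum_{Q'\subseteq Q}\xi_{Q'}\,\Big|\,\mathcal F_\nu,1\{Q\text{ open}\}\Big).$$
These are martingales starting at zero. Say that step $\nu$ *belongs to* $Q$ if $x_\nu\in Q$, the mark of $Q$ has not yet been disclosed, and all larger cells containing $Q$ have been disclosed as unmarked. This event is $\mathcal F_{\nu-1}$-measurable. It implies that $Q$ is open and $\nu\le\tau_Q$. A step belongs to at most one cell.

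Suppose step $\nu$ belongs to $Q$. Both the prior and the likelihood factor into a part involving the marks and signs of cells contained in $Q$, and a part involving all the others. The selection probabilities depend only on the observed record and cancel in Bayes' formula. Step $\nu$ changes only the first part. Hence
$$M_\nu-M_{\nu-1}=M^Q_\nu-M^Q_{\nu-1}.$$

If a step belongs to no cell, then either $f(x_\nu)$ is already known, or $x_\nu$ lies in a cell disclosed as marked. In the second case the response concerns only the sign of that cell, which is independent of the marks a posteriori. In both cases $M$ does not move. Orthogonality of martingale increments now gives
$$I(\theta)\le\sum_QE\sum_{\nu\le\tau_Q}(M^Q_\nu-M^Q_{\nu-1})^2=\sum_QE(M^Q_{\tau_Q})^2. \tag{5.8}$$

Let $Q$ have level $j$. Split $M^Q_{\tau_Q}=\sum_{l\ge j}M^{Q,l}$ according to the level of $Q'$. By the Cauchy–Schwarz inequality,
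$$(M^Q_{\tau_Q})^2\le2\sum_{l\ge j}2^{l-j}(M^{Q,l})^2.$$
Let $\mathcal Z_l$ be generated by the marks and signs of all levels less than $l$. By Jensen's inequality, adding $\mathcal Z_l$ to the conditioning can only increase $E(M^{Q,l})^2$.

Given $\mathcal Z_l$, the posterior factors over the cells of level $l$, and each step changes at most one factor. So the martingales $E(\xi_{Q'}\mid\mathcal F_\nu,\mathcal Z_l)$, for $Q'$ of level $l$, start at zero and never move at the same step. They are therefore orthogonal at time $\tau_Q$. A further use of Jensen's inequality, with $\mathcal H_{Q'}\supseteq\mathcal Z_l$, and Lemma 5.2 give
$$E(M^{Q,l})^2\lesssim H^{-1}e_l^2\sum_{Q'\subseteq Q\text{ of level }l}E\{T_{Q'}(\tau_Q)/b_l\}^2.$$
Finally, $T_{Q'}(\tau_Q)\le\min(T_{Q'},b_j)$. Substitution in (5.8) proves (5.7). Q.E.D.

**Proof of Theorem 4.1.** The experiments generated by $f_0$ and $(1+N^{-1/2})f_0$ have bounded Kullback–Leibler divergence under any procedure. Their functionals differ by order $N^{-1/2}$. Le Cam's two-point method gives the first term of $\delta_s$.

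For the other terms, use the prior above. The mean of the functional is
$$m(\theta)=E_\theta C(f)=C(f_0)+\kappa^2|Q_0|\int(\Delta\psi)^2\ \sum_jh_j^{2t}\pi_j\prod_{l<j}(1-\pi_l).$$
Since $\sum_j\pi_j\le1/2$, the derivative of the last sum with respect to $\pi_j$ is at least
$$\prod_{l<j}(1-\pi_l)\Big(h_j^{2t}-\sum_{l>j}h_l^{2t}\pi_l\Big)\ge h_j^{2t}/4.$$
Hence $m'(\theta)\gtrsim H^{-1}\sum_je_jh_j^{2t}$.

Let $\bar h$ be the largest cell side. The $O(\bar h^{-d})$ largest cells make independent contributions to $C(f)$, each of size $O(\bar h^{2t+d})$. So the standard deviation of $C(f)$ given $\theta$ is $O(\bar h^{2t+d/2})$.

Take a fixed smooth density $\lambda$ on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $I_\lambda$. The van Trees inequality (Gill and Levit, 1995) states that
$$\int E_\theta\{\hat C-m(\theta)\}^2\lambda(\theta)\,d\theta\ge\frac{(\int m'\lambda)^2}{\int I\lambda+I_\lambda}.$$
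It applies because the experiment is a finite mixture with positive weights that are polynomials in $\theta$. Thus, whenever $\sup_\theta I(\theta)\lesssim1$, the maximal root mean squared error is at least
$$cH^{-1}\sum_je_jh_j^{2t}-O(\bar h^{2t+d/2}). \tag{5.9}$$

*One level.* Take $H=1$, $e_j=1/2$, and a dyadic side $h\in(h_*/2,h_*]$. By (5.7),
$$I(\theta)\lesssim\sum_QE\min(1,h^{2s}T_Q)^2.$$
If $h_*=N^{-1/(2s)}$, the sum is at most $Nh^{2s}\le1$. Otherwise, let $n_Q$ be the number of covariates in $Q$. By (5.1) and Bernstein's inequality, $E\max_Qn_Q\lesssim nh^d$. Since $T_Q\le n_Q$ and $\sum_QT_Q\le N$, the sum is $O(Nnh^{4s+d})=O(1)$.

In both cases, (5.9) gives a lower bound of order $h_*^{2t}$. This completes the bound $\delta_s$.

*Many levels.* Let $s=4$, and take all levels with
$$N^{-2/(d+16)}\le h_j\le N^{-1/(d+8)}.$$
Then $H\asymp\log N$ and $b_j=2^{8j}$. Put $e_j=(Hb_j/N)^{1/2}$, which tends to zero uniformly in $j$. For $Q$ of level $l$, write $z_Q=T_Q/b_l$. We have
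$$\sum_{j\le l}2^{l-j}\min(z_Q,2^{-8(l-j)})^2\le\min(z_Q,1)^{3/2}\sum_{k\ge0}2^{-3k}.$$
Therefore (5.7) gives
$$I(\theta)\lesssim\frac1NE\sum_l\sum_{Q\text{ of level }l}b_l\min(z_Q,1)^{3/2}=\frac1NE\sum_{\nu=1}^N\sum_{Q\ni x_\nu}\min(z_Q^{1/2},z_Q^{-1}).$$

Along the nested cells containing $x_\nu$, the count $T_Q$ does not increase, while $b_l$ is multiplied by $2^8$ at each level. So $z_Q$ decreases by at least that factor at each level, and the inner sum is bounded by an absolute constant. Hence $I(\theta)\lesssim1$. Now (5.9) is at least $c\sqrt{H/N}-O(N^{-1/2})$, which is of order $\sqrt{\log N/N}$. Q.E.D.

**Proof of Corollary 4.1.** For the upper bounds, generate an artificial uniform pool whose size $n$ is a large power of $N$, and observe responses only at the points selected. Then (A4) holds and the last term of (1.3) is negligible, so Theorem 3.1 applies.

For the lower bounds, repeat the last proof with $h\asymp N^{-1/(2s)}$ in the one-level case. The pool was used only in the other one-level case. Q.E.D.

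**Proof of Theorem 2.1.** Condition (A4) holds with $\beta=15$. In the proof of Theorem 4.1, $B(g)=\int w$ and $C(f)\ge C(f_0)$. Those models are admissible when $c_0\le\min\{\int w,C(f_0)\}$. Given any selector, truncate it to the interval of possible bandwidths and solve (1.2) for $C(f)$. The error of the resulting estimator is at most a constant times the relative error of the selector. This proves (1).

For (2) and (3), the truncation gives
$$|\hat h_{opt}/h_{opt}-1|\lesssim|\hat B-B(g)|+|\hat C-C(f)|.$$
Theorem 3.1 handles $\hat C$. For $\hat B$, condition on the covariates as in Step 1 of its proof. The summands (3.3) and (3.4) have bounded second moments. They are i.i.d. given blocks 1 and 2, so averaging contributes $O(N^{-1/2})$.

As in Step 2, $\operatorname{var}\int\varphi\tilde f_k\lesssim n^{-1}\int\varphi^2$. Hence, for bounded $\varphi$ depending only on the conditioned covariates, $\int\varphi(\tilde f_1\tilde f_2-f^2)$ has mean $O(\ell^4)$ and variance $O(1/n)$.

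In case (2), $E(Y^2\mid X)=f^2+g^2$ is bounded in $C^4$. So $\int w\sum_{I_1}W_iY_i^2$ estimates $\int w(f^2+g^2)$ with bias $O(\ell^4)$ and variance $O(1/n)$. The total error of $\hat B$ is $O(N^{-1/2}+\ell^4)=O(\delta_4)$.

In case (3), the mean of (3.4) given blocks 1 and 2 is
$$\int w\,(p/\hat p)\,(g^2+f^2-\tilde f_1\tilde f_2).$$
The only additional error is $\int wg^2(p/\hat p-1)$. Its root mean square is $O(n^{-2/(d+4)})$, by the usual bias and variance bounds for $\hat p$ on the support of $w$. Q.E.D.

**Proof of Corollary 2.1.** The stated budget satisfies $N\le\min(n,n^{15/d})$ for large $n$. Also,
$$(Nn)^{-4/(d+16)}\lesssim n^{-4(d+10)/\{(d+6)(d+16)\}}\le n^{-2/(d+6)}.$$
The other two terms in Theorem 2.1(3) are also $O(n^{-2/(d+6)})$.

Conversely, increasing the budget cannot increase the minimax risk, so we may assume $N\ge n^{4/(d+6)}$. If $N=o(n^{4/(d+6)}\log n)$, then $n^{2/(d+6)}\sqrt{\log N/N}\to\infty$, and Theorem 2.1(1) applies. Q.E.D.
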